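# Learning *k*-Reversible Languages with One Correction Query per Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Knuutila proved that $k$-reversible languages can be learned in polynomial time from correction queries, although no algorithm learns them from membership queries. We give a simpler proof. Name each string by its last $k$ letters and its correction. These names are the states of an automaton for the target language, and each transition costs one query, so the learner is just breadth-first search. The query bound is preserved, and the bound on string comparisons drops from cubic to quadratic in the size of the minimal automaton. We also give a full proof of the companion theorem on pattern languages.

**Key words:** Correction queries, $k$-reversible languages, pattern languages, breadth-first search.

## 1 Introduction

A learner that builds a finite automaton must decide when two strings may be treated as one state. The usual method, that of Angluin's algorithm $L^*$ [4], appends test strings to both, records the teacher's answers in an observation table, and compares the rows.

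Becerra-Bonache, Dediu and Tîrnăucă [5] replaced the membership queries (MQs) of $L^*$ by *correction queries* (CQs), in which the teacher completes the submitted string to a member of the language. Tîrnăucă and Kobayashi [11] characterized the classes learnable from CQs alone. Tîrnăucă and Knuutila [10] then proved that the $k$-reversible languages and the pattern languages are learnable in polynomial time with CQs, but not with MQs. Their proof is the simplest earlier one known to us. For $k$-reversible languages, it shows that a state is determined by the corrections of all continuations of length at most $k$. It collects these in an observation table and verifies the result with an automaton morphism.

We use the $k$ letters that *precede* a state instead of all the strings of up to $k$ letters that may follow it. The learner knows those letters already, and they are the ones that the definition of $k$-reversibility mentions. The test strings, the table and the morphism then become unnecessary.

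The ingredients have precedents. Pairing states with suffixes of length $k$ is a case of the product construction that Fernau [7] uses for learning from positive data. Applying reversibility to a shared correction is a step in [10, Proposition 1], and for $k=0$ our learner is essentially the one in [10]. Mitrana and Tîrnăucă [8] study how far a single correction identifies a state. Our contribution is to observe that one CQ identifies a state of the product automaton, and to base the whole proof on this.

Section 2 fixes notation, and Section 3 contains the new argument. Section 4 treats pattern languages, where the idea remains that of [10]. Section 5 proves the two separation theorems, and Section 6 compares the proofs.

## 2 Preliminaries

Fix an ordered alphabet $\Sigma$ with $l$ letters, and write $\lambda$ for the empty string. Strings are ordered first by length and then lexicographically. The $i$-th letter of $w$ is $w[i]$, and its prefix of length $i$ is $w[1..i]$.

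The *tail* of $u$ in a language $L$ is $\mathit{Tail}_L(u)=\{w\mid uw\in L\}$. If $L$ is regular, its distinct tails are the states of its minimal complete deterministic finite automaton (DFA) $\mathcal A_L$.

### 2.1 Query Learning

A learner is a deterministic algorithm that asks questions about an unknown target $L$.

- An MQ on $u$ tells whether $u\in L$.
- A CQ on $u$ returns the *correction* $C_L(u)$. This is the least string of $\mathit{Tail}_L(u)$, or a special symbol $\theta$ if the tail is empty.

Thus $C_L(u)$ depends only on the tail of $u$, and $C_L(u)=\lambda$ exactly when $u\in L$.

The algorithm *learns* a class if, for every target in the class, it halts with a correct description of the target. As in [10], *MemQ* collects the classes learnable with MQs, while *PolMemQ* and *PolCorQ* collect those learnable in polynomial time with MQs and CQs, respectively. The size of a target is the number of states of $\mathcal A_L$ or the length of the pattern. The learner is not told this size.

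## 3 Learning *k*-Reversible Languages with CQs

Fix $k\ge0$. Following [10], we take Angluin's characterization [3] as the definition of the class *k-Rev*. A regular language $L$ is *$k$-reversible* if

$$u_1vw,\ u_2vw\in L\ \text{ and }\ |v|=k\quad\Longrightarrow\quad \mathit{Tail}_L(u_1v)=\mathit{Tail}_L(u_2v).\tag{R}$$

Let $L$ be such a language, let $n$ be the number of its tails, and put $K=1+l+\dots+l^k$. Let $s(u)$ consist of the last $k$ letters of $u$, with $s(u)=u$ when $|u|<k$. The *name* of $u$ is the pair

$$\langle u\rangle=\bigl(s(u),\,C_L(u)\bigr).$$

Computing a name takes one CQ. There are at most $nK$ names, since there are $K$ possible suffixes and at most $n$ corrections.

**Proposition 1.** *If $\langle u\rangle=\langle u'\rangle$, then $\langle ua\rangle=\langle u'a\rangle$ for every $a\in\Sigma$.*

*Proof.* Let $(v,w)$ be the common name. If $|v|<k$, then $u=v=u'$. If $w=\theta$, both tails are empty. Otherwise $u$ and $u'$ end in the same $k$ letters and $uw,u'w\in L$, so (R) applies. In every case $u$ and $u'$ have the same tail.

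Hence $ua$ and $u'a$ have the same tail, and so the same correction. Also, $s(ua)=s(va)=s(u'a)$. □

The rule

$$\delta(\langle u\rangle,a)=\langle ua\rangle$$

therefore defines a complete DFA $\mathcal N_L$ on the set of names. Its initial state is $\langle\lambda\rangle$, and its final states are the names with second component $\lambda$. Reading $u$ leads to the state $\langle u\rangle$. So every state is reachable, and $\mathcal N_L$ accepts $L$.

### 3.1 The Algorithm

The learner explores $\mathcal N_L$, keeping one string for each name it finds.

**Algorithm 1** Learning *k-Rev* by breadth-first search

```
1: compute ⟨λ⟩ with one CQ; Q := {⟨λ⟩}; put λ in an empty queue
2: while the queue is not empty do
3:    remove its first string u
4:    for each a ∈ Σ do
5:       compute ⟨ua⟩ with one CQ; δ(⟨u⟩, a) := ⟨ua⟩
6:       if ⟨ua⟩ ∉ Q then add ⟨ua⟩ to Q and append ua to the queue
7: output (Q, Σ, δ, ⟨λ⟩, {(v, w) ∈ Q | w = λ})
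```

### 3.2 Correctness and Termination

Algorithm 1 is breadth-first search in the finite automaton $\mathcal N_L$, all of whose states are reachable. It therefore processes each state once, records every transition, and halts with output $\mathcal N_L$, which accepts $L$.

### 3.3 Time Analysis and Query Complexity

The learner asks one initial CQ and one per transition, so at most $1+lnK=O(nl^k)$ in all.

Store the names in separate lists, indexed by their first components. Each list has at most $n$ entries, so line 6 compares at most $n$ pairs of strings. The total is $O(n^2l^k)$ string comparisons. This is the cost measure of [10], where the bound is $O(n^3l^k)$.

The strings involved are short. A correction other than $\theta$ labels a shortest path in $\mathcal A_L$, so it has length less than $n$. Each name belongs to a string of length less than $n+k$, because in $uv$ with $|v|=k$ we may replace $u$ by a string of length less than $n$ with the same tail. Breadth-first search keeps a shortest string for each name, so queries have length at most $n+k$. The time is thus also polynomial when counted letter by letter.

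*Remark 1.* Learnability does not require a minimal output, but the learner of [10] returns $\mathcal A_L$, and we can do so too without further queries. Moore's algorithm minimizes a complete DFA with $N$ reachable states by refining a partition of the states, at a cost of $O(lN)$ per round [6, Section 4.1]. Each round but the last increases the number of blocks, which ends at $n$. Applied to $\mathcal N_L$, it takes $O(n\cdot lnK)=O(n^2l^k)$ steps.

## 4 Pattern Languages

In this section $l\ge2$. A *pattern* [1] is a non-empty string $\pi$ of letters and variables. Its language $L(\pi)$ is obtained by substituting non-empty strings for the variables, with the same string at all occurrences of a variable. The class of these languages is $\mathcal P$. We number the variables $x_1,x_2,\dots$ in order of first occurrence.

Let $L=L(\pi)$ and $n=|\pi|$. Let $a$ be the least letter, and fix another letter $b$. Let $w$ result from $\pi$ by substituting $a$ for every variable. Let $w_x$ result by substituting $b$ for $x$ and $a$ for the other variables. Then $w_x$ differs from $w$ exactly at the occurrences of $x$.

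**Proposition 2.** *We have $C_L(\lambda)=w$. Suppose that $w[i]=a$, and put $p=w[1..i-1]\,b$. If position $i$ is the first occurrence of a variable $x$, then $p\,C_L(p)=w_x$. Otherwise no string of length $n$ in $L$ begins with $p$.*

*Proof.* The shortest strings of $L$ have length $n$, and they are exactly those obtained by substituting single letters. The least of them is $w$. Such a substitution yields the prefix $w[1..i-1]$ if and only if it sends every variable of $\pi[1..i-1]$ to $a$.

If $\pi[i]$ is a new variable $x$, the prefix $p$ imposes just one more condition, $x\mapsto b$. The least string meeting these conditions is $w_x$. Otherwise $\pi[i]$ is a letter or an earlier variable, so the $i$-th letter is forced to be $w[i]=a\ne b$. □

### 4.1 The Algorithm

The following variant of the learner in [10] recovers each $w_x$ and compares it with $w$.

**Algorithm 2** Learning $\mathcal P$

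```
1: w := C_L(λ); n := |w|; ρ := w; r := 0
2: for each i with w[i] = a, in increasing order, do
3:    p := w[1..i−1] b; c := C_L(p)
4:    if c ≠ θ and |pc| = n then
5:       r := r + 1
6:       write x_r in ρ at every position where pc differs from w
7: output ρ
```

### 4.2 Correctness and Termination

The loop visits every position that holds a variable, since $w$ has the letter $a$ there. By Proposition 2, the test in line 4 succeeds exactly at first occurrences, and its $r$-th success gives $pc=w_{x_r}$. Line 6 then writes $x_r$ at exactly its occurrences in $\pi$. The letters of $\pi$ are in place from line 1, so the output is $\pi$.

### 4.3 Time Analysis and Query Complexity

There are at most $n+1$ CQs. Each iteration takes $O(n)$ steps, since an overlong answer can be discarded after reading $n$ letters. The total time is $O(n^2)$.

## 5 Learning with CQs versus Learning with MQs

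We can now prove Theorems 2 and 3 of [10]. Both negative parts use the standard argument that a learner cannot separate two targets that give it the same answers.

**Theorem 1 (Tîrnăucă and Knuutila [10]).** *For $l\ge2$, we have $\mathcal P\in\mathit{PolCorQ}\setminus\mathit{PolMemQ}$.*

*Proof.* Section 4 gives the positive part. For the negative part we use Angluin's counting argument [2]. Every singleton $\{w\}$ with $|w|=n\ge1$ is in $\mathcal P$. Suppose a learner identifies each of them with at most $l^n-2$ MQs. Answer 'no' to its first $l^n-2$ queries, or to all of them if it asks fewer. Two distinct strings $w,w'$ of length $n$ remain unqueried. The answers are truthful for both $\{w\}$ and $\{w'\}$, so the learner asks nothing more and returns the same hypothesis for both, a contradiction. Hence some pattern of length $n$ requires at least $l^n-1$ MQs. □

**Theorem 2 (Tîrnăucă and Knuutila [10]).** *For every $k\ge0$ and every non-empty alphabet, we have $k\text{-}\mathit{Rev}\in\mathit{PolCorQ}\setminus\mathit{MemQ}$.*

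*Proof.* Section 3 gives the positive part. For the negative part, fix a letter $a$ and let $L_m=(a^m)^*$, so that $L_0=\{\lambda\}$. If $uw,u'w\in L_m$, then $u$ and $u'$ are powers of $a$ whose lengths differ by a multiple of $m$, so they have the same tail. Thus every $L_m$ satisfies (R).

Suppose an MQ learner for *k-Rev* exists. Run it on $L_0$ until it halts, and choose $m\ge1$ greater than the length of every query. The languages $L_0$ and $L_m$ agree on all strings shorter than $m$. The learner therefore returns the same hypothesis for both, although $L_0\ne L_m$. □

## 6 Concluding Remarks

The correctness proof for *k-Rev* in [10] has three stages. It shows that rows of corrections characterize tails. It then shows, through an injective morphism, that a table with fewer than $n$ representatives cannot be closed. Finally, it shows that the automaton of the full table is isomorphic to $\mathcal A_L$. Here one direct application of (R) replaces the first stage. The other two disappear, because the learner only traverses an automaton already known to accept $L$. The negative part also dispenses with Mukouchi's characterization of *MemQ* [9]. The price is that $\mathcal N_L$ may have up to $K$ times as many states as $\mathcal A_L$, so a minimal output needs the routine extra step of Remark 1.

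The correctness of Algorithm 1 and its query bound never use the fact that a correction is the *least* string of a tail. Both remain valid for any teacher who returns an element of each non-empty tail, provided the choice depends only on that tail.
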